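# Stochastic Optimization by Simulation: Nearly Optimal Run Lengths for Max-Plus Queueing Networks in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

How many customers must be simulated to optimize a queueing network in steady-state? We study this question for open networks of single servers with max-plus dynamics, such as tandem lines with blocking and fork-join systems. The objective is the mean sojourn time plus a convex cost of the service rates. The inputs are independent and light-tailed, they satisfy a smoothness condition, and the arrivals are not deterministic. Let $\rho^*\ge 1/2$ be the traffic intensity at the optimum. We give an algorithm, based on infinitesimal perturbation analysis (IPA), that with probability 0.9 brings the excess cost below a fraction $\epsilon$ of the optimal mean sojourn time. It uses on the order of $(1-\rho^*)^{-2}\epsilon^{-1}$ customers, up to logarithmic factors. It is told neither $\rho^*$ nor which parameters are stable, and no strong convexity is assumed. When the input distributions are known only through samples, both exponents are best possible, already for the M/M/1 queue. The proof rests on a structural inequality, valid at every load, which bounds the variance of the IPA estimator in any direction by the curvature of the expected sojourn time in that direction.

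## Résumé

Nous étudions l'optimisation par simulation des taux de service d'un réseau ouvert de type max-plus. Le coût est convexe, les entrées sont indépendantes, régulières et à queue légère, et les arrivées sont aléatoires. Si $\rho^*\ge 1/2$ est la charge à l'optimum, une précision relative $\epsilon$ s'obtient avec un nombre de clients d'ordre $(1-\rho^*)^{-2}\epsilon^{-1}$, à des facteurs logarithmiques près. Ces exposants sont optimaux lorsque les lois ne sont connues que par échantillonnage. La preuve repose sur une majoration de la variance de l'estimateur IPA par la courbure de la durée moyenne de séjour.

## I. Introduction

L'Ecuyer, Giroux and Glynn [11] proved that stochastic approximation (SA), combined with suitable derivative estimators, finds the optimal service speed of a GI/G/1 queue. Their experiments suggested that locating the optimum takes no longer, in order of magnitude, than estimating the cost at one point. The same experiments show a difficulty. When the optimal load moves from $1/2$ to $5/6$, the error of SA with infinitesimal perturbation analysis (IPA) grows roughly tenfold. Among the questions they left open are convergence rates, problems with many parameters, and whether second-order information can be exploited despite its variance.

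For *evaluation*, the effect of the load is classical. Estimating a mean waiting time to relative accuracy $\epsilon$ at traffic intensity $\rho$ takes on the order of $(1-\rho)^{-2}\epsilon^{-2}$ customers [1, 21]. Our aim is the corresponding law for *optimization*, in networks for which no formula is available.

Asymptotic rates for SA at a fixed load are given in [12, 19], and sample-path optimization of convex network models is studied in [16]. The closest finite-budget results that we know are those of Chen, Liu and Hong [7] for the GI/G/1 queue and of Che, Dong and Tong [5] for parametrized Markov chains. Both assume stability over the whole parameter set. Their fast rates also assume a form of strong convexity, and their constants depend on the load. Unknown demand curves are treated in [6], local convergence in the presence of unstable parameters in [8], and derivative estimation for slowly mixing chains in [20].

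Generic bounds do not give the right law. With $\delta=1-\rho^*$, gradients and correlation times are both of order $\delta^{-2}$, while the curvature at a lightly loaded station is only of order one. A rough substitution into the usual rates (see [5, 9]) suggests a budget of $\delta^{-4}\epsilon^{-2}$ without strong convexity, and $\delta^{-5}\epsilon^{-1}$ with it.

We prove that $\delta^{-2}\epsilon^{-1}$ customers suffice, up to logarithms, for max-plus networks with smooth light-tailed inputs and a convex cost (Assumption 1). The reason is that the IPA estimator can be noisy only in directions in which the objective is strongly curved. In statistical learning, a bound on the variance in terms of the excess risk is a familiar *hypothesis* for fast rates [3]. Here a bound of this kind is *derived* from the dynamics, with the correct dependence on the load.

Section II describes the model. Section III states the variance inequality, the algorithm, and our main result, Proposition 3. In Section IV we prove the lower bound, using the M/M/1 example of [11]. Section V discusses the assumptions. Appendix I contains a general inequality for convex functions of independent inputs, and Appendix II contains the remaining proofs.

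## II. A max-plus queueing network

### A. The model

There are $J$ stations, and each customer requires one service at each of them. Customer $n$ arrives at time $A_n$, and $\nu_n=A_{n+1}-A_n$. Its service time at station $j$ is
$$\zeta_{n,j}=b_j(\theta)Z_{n,j}.$$
The parameter $\theta$ belongs to a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior. The main example is $b_j(\theta)=1/\theta_j$, in which $\theta$ is the vector of service rates.

The network is specified by a finite set of *arcs* $(i,j,l)$, where $l\ge0$ is an integer. Such an arc means that customer $n$ cannot start at station $j$ before customer $n-l$ has finished at station $i$. Every $(j,j,1)$ is an arc, and arcs with $l=0$ have $i<j$. Starting from an empty system, the completion times and sojourn times are
$$D_{n,j}=\zeta_{n,j}+\max\Big(A_n,\ \max_{(i,j,l):\,l<n}D_{n-l,i}\Big),\qquad W_n(\theta)=\max_jD_{n,j}-A_n. \tag{1}$$
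Stations with zero service time are allowed. This class contains the GI/G/1 queue, tandem lines with infinite or finite buffers, fork-join networks and kanban lines; see [2].

A *path* is a sequence of (customer, station) pairs that follows arcs $(n-l,i)\to(n,j)$. Its weight is the sum of its service times. Extend the i.i.d. inputs to all integers $n$, and let $S_{m,n}$ be the largest weight of a path whose customers lie in $[m,n]$. The arcs $(j,j,1)$ extend any such path so that it starts with customer $m$ and ends with customer $n$. Hence
$$W_n=\max_{1\le m\le n}X_{n,m},\qquad X_{n,m}=S_{n-m+1,n}-\sum_{i=n-m+1}^{n-1}\nu_i. \tag{2}$$

The steady-state mean sojourn time and the objective are
$$w(\theta)=\lim_{n\to\infty}E[W_n(\theta)]=E\Big[\sup_{m\ge1}X_{0,m}\Big],\qquad \alpha(\theta)=w(\theta)+C(\theta).$$
We take $E[\nu_n]=1$ as the unit of time. Since $E[S_{1,n}]$ is subadditive, we can define the traffic intensity and the slack by
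$$\rho(\theta)=\lim_{n\to\infty}E[S_{1,n}]/n=\inf_nE[S_{1,n}]/n,\qquad \delta(\theta)=1-\rho(\theta).$$
With finite buffers, there is generally no formula even for $\rho(\theta)$.

### B. Assumptions

**Assumption 1.** *There are an open convex set $\Theta_0\supset\Theta$ and constants $\kappa\ge1$ and $\Gamma\ge3$ with the following properties.*

*(i) One can write $\nu_n=h_0(G_{n,0})$ and $Z_{n,j}=h_j(G_{n,j})$, where the $G_{n,j}$ are independent standard normal vectors and the $h_j$ are nonnegative and of class $C^2$. For $\theta\in\Theta_0$, the functions $h_0$ and $b_j(\theta)h_j$ have expectations at most $\kappa$, and Hessians of operator norm at most $\kappa$.*

*(ii) On $\Theta_0$, each $b_j$ is positive and of class $C^2$, $\ln b_j$ is convex, and $C$ is convex and differentiable. On $\Theta$, the gradients of $\ln b_j$ and $C$ have norm at most $\Gamma$.*

*(iii) $\operatorname{Var}[\nu_n]>0$, and $\rho(\theta)<1$ for at least one $\theta\in\Theta$.* ∎

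The normal vectors are used only in the analysis. Exponential, Erlang, hyperexponential, uniform and constant service times all satisfy (i); see Section V. In (ii), one may take $b_j=1/\theta_j$ or $b_j=e^{\theta_j}$.

Throughout, $K$ and $c$ denote positive constants that may change from line to line. **They depend only on $J$, $\kappa$, $\Theta$ and the interarrival distribution.** In particular, they do not depend on the arcs (hence on the buffer sizes), on $C$, or on the load.

### C. Stability and relaxation time

By (2), $W_n$ is a maximum of convex functions of $\theta$ (compare [17]). Thus $w$ and $\alpha$ are convex, and so is $\rho$. Also, $E[W_n]$ and $\rho$ are Lipschitz on $\Theta$, with constants $J\kappa\Gamma n$ and $J\kappa\Gamma$.

**Proposition 1.** *Let Assumption 1 hold and let $\theta\in\Theta$. If $\rho(\theta)\ge1$, then $w(\theta)=\infty$. If $\delta=\delta(\theta)>0$, then*
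$$c/\delta-1\le w(\theta)\le K\delta^{-1}\ln(2/\delta) \tag{3}$$
*and, for every integer $\tau\ge1$,*
$$P[X_{0,m}\ge0\text{ for some }m>\tau]+\big(w(\theta)-E[W_\tau(\theta)]\big)\le K\delta^{-7}e^{-c\delta^2\tau}.\ ∎ \tag{4}$$

It follows that $\alpha$ is continuous from $\Theta$ to $(-\infty,\infty]$. Fix a minimizer $\theta^*$, and write $\alpha^*,w^*,\rho^*,\delta^*$ for the corresponding values.

## III. Optimizing with IPA

### A. The gradient estimator

Choose a path that attains the maximum in (2). The IPA estimator for customer $n$ is
$$g_n(\theta)=\sum_{(m,j)\text{ on the path}}Z_{m,j}\nabla b_j(\theta).$$
It is a subgradient of $W_n$ at $\theta$, and it is computed by carrying the usual IPA accumulators along (1).

A *subrun at $\theta$* simulates $2t$ customers from an empty system, with fresh inputs, and returns
$$Y(\theta)=\nabla C(\theta)+\frac1t\sum_{n=t+1}^{2t}g_n(\theta). \tag{5}$$

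### B. Variance and curvature

We call a convex function $f$ of one variable *twice differentiable* at $\lambda$ if $f'(\lambda)$ exists and its one-sided derivatives satisfy $f'_\pm(\lambda+h)=f'(\lambda)+hf''(\lambda)+o(h)$. This holds at almost every $\lambda$.

**Proposition 2.** *Let Assumption 1 (i)–(ii) hold. Fix $n\ge1$, $\theta\in\Theta$ and $v\in\mathbb R^d$. Put $f(\lambda)=E[W_n(\theta+\lambda v)]$ and $L_n=11\kappa\sqrt{(J+1)n}$. If $\lambda>0$ and $\theta+\lambda v\in\Theta_0$, then*
$$\operatorname{Var}[W_n(\theta+\lambda v)-W_n(\theta)]\le L_n\,\lambda\,\big(f'_+(\lambda)-f'_-(0)\big). \tag{6}$$
*If $f$ is twice differentiable at $0$, then $W_n(\theta+\lambda v)$ is almost surely differentiable at $\lambda=0$, its derivative $v\cdot g_n(\theta)$ has mean $f'(0)$, and*
$$\operatorname{Var}[v\cdot g_n(\theta)]\le L_n\,f''(0).\ ∎ \tag{7}$$

No stability is required. Inequality (6) concerns finite differences with common random numbers, and (7) is its IPA limit. The same direction $v$ appears on both sides, so there is no need to identify the bottlenecks or to separate their time scales.

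### C. The algorithm

We replace the scalar gain of SA by the matrix gain of the ellipsoid method [10, 13]. We choose among the iterates by bisection on the sign of a directional derivative. Sidford and Zhang [18] use a similar combination of noisy cuts and line searches.

Let $T\ge2$ be the budget, counted in customers. Let $\mathcal E_1$ be the smallest ball containing $\Theta$, and put
$$R=\max(1,\operatorname{diam}\Theta),\qquad \eta=(T\Gamma)^{-4},\qquad B=\lceil\log_2(R/\eta)\rceil .$$
Let $N$ be the smallest positive integer such that
$$e^{-N/(2d+2)}\operatorname{vol}(\mathcal E_1)\le\tfrac12(\eta/R)^d\operatorname{vol}(\Theta). \tag{8}$$
All subruns use $t=\lfloor T/(2N(B+1))\rfloor$. (If $t=0$, return any point of $\Theta$.)

A *line search* between $y$ and $y'$ starts with the segment $[y,y']$ and halves it $B$ times. Each time, it makes a subrun at the current midpoint $z$. It keeps the half on the side of $y$ if $Y(z)\cdot(y'-y)>0$, and the other half otherwise. It returns the midpoint of the final segment.

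Choose any $y_0\in\Theta$. For $n=1,\dots,N$, let $\theta_n$ be the center of $\mathcal E_n$ and proceed as follows.

1. If $\theta_n\notin\Theta$, put $Y_n=\theta_n-\pi_\Theta(\theta_n)$, where $\pi_\Theta$ is the projection, and put $y_n=y_{n-1}$.
2. If $\theta_n\in\Theta$, obtain $Y_n=Y(\theta_n)$ from a subrun. Let $y_n$ be the result of a line search between $y_{n-1}$ and $\theta_n$.
3. Let $\mathcal E_{n+1}$ be the ellipsoid of least volume containing $\{\theta\in\mathcal E_n:Y_n\cdot(\theta-\theta_n)\le0\}$. If $Y_n=0$, use any half of $\mathcal E_n$.

The output is $\hat\theta_T=y_N$. At most $T$ customers are simulated, and no input is reused. Step 3 is an explicit rank-one update, which multiplies the volume by at most $e^{-1/(2d+2)}$ [10, Chapter 3].

### D. The run length

**Proposition 3 (main result).** *Let Assumption 1 hold, and put $\ell=\ln(T\Gamma)$. For every $T\ge2$ and $0<r\le1/\delta^*$,*
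$$P\big[\alpha(\hat\theta_T)-\alpha^*>r\big]\le\frac{K\ell^{11}}{(1-\rho^*)^3\,T\,r}. \tag{9}$$
*If $\rho^*\ge1/2$, then for every $0<\epsilon\le1$,*
$$P\big[\alpha(\hat\theta_T)-\alpha^*>\epsilon w^*\big]\le\frac{K\ell^{11}}{(1-\rho^*)^2\,\epsilon\,T}.\ ∎ \tag{10}$$

The optimum may lie on the boundary of $\Theta$, and most of $\Theta$ may be unstable. The error in (10) is measured against $w^*$ alone, so a large capacity cost does not make the criterion easier to meet.

## IV. A lower bound from the M/M/1 queue

Take $J=d=1$, $\Theta=[1/4,2]$, $b_1(\theta)=1/\theta$, and Poisson arrivals of rate 1. Let $Z_{n,1}$ be exponential with an unknown rate $k\in[1,2]$. Let $C(\theta)=\theta/s^2$, where $0<s\le1/10$. For $k=1$ this is the example of [11], with $C_1=s^{-2}$, written in terms of the service rate. Assumption 1 holds with $\kappa=5$ and $\Gamma=s^{-2}$.

Put $u=k\theta-1$ and $s_k=s\sqrt k$. Then $w=1/u$ for $u>0$, and direct calculation gives
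$$\theta_k^*=\frac1k+\frac s{\sqrt k},\qquad w^*=\frac1{s_k},\qquad \delta^*=\frac{s_k}{1+s_k},\qquad \frac{\alpha(\theta)-\alpha^*}{w^*}=\frac{(u-s_k)^2}{u\,s_k}. \tag{11}$$
In particular, $s/1.1\le\delta^*\le1.5s$.

**Proposition 4.** *Let $0<\epsilon\le1/2$. Consider any procedure, possibly randomized, that knows everything except $k$ and observes the inputs of $T$ customers.*

*(a) If for every $k$ it returns, with probability at least $3/4$, a point whose excess cost is at most $\epsilon w^*$, then $T\ge1/(50s^2\epsilon)$.*

*(b) If for every $k$ it estimates $w(1+s)$ within relative error $\epsilon$, with probability at least $3/4$, then $T\ge1/(50s^2\epsilon^2)$.*

PROOF. Compare the rates $1$ and $k=1/(1-\chi)$, where $0<\chi\le1/2$. The Kullback–Leibler divergence per customer is $-\ln(1-\chi)-\chi\le\chi^2$. If the two sets of acceptable answers are disjoint, the laws of the observations must be at total variation distance at least $1/2$. Pinsker's inequality then gives $T\ge1/(2\chi^2)$.

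For (a), suppose that the last ratio in (11) is at most $\epsilon$. Then $u\le3s_k$, and therefore
$$|\theta-\theta_k^*|\le2s\sqrt\epsilon. \tag{12}$$
Since $\theta_1^*-\theta_k^*\ge\chi$, the choice $\chi=5s\sqrt\epsilon$ makes the acceptable sets disjoint.

For (b), the first value of $w(1+s)$ is $1/s$, and the second is at most $1/(s+\chi)$. Take $\chi=5s\epsilon$ and note that $(1+\epsilon)/(1+5\epsilon)<1-\epsilon$. ∎

Thus neither exponent in the budget $(1-\rho^*)^{-2}\epsilon^{-1}$ can be reduced. Part (b) is the familiar evaluation law, in minimax form.

Combining (10) and (12) gives a further conclusion for this example. Once $T\ge K\ell^{11}s^{-2}$, we have $|\hat\theta_T-\theta^*|\le K\ell^{11/2}T^{-1/2}$ with probability at least 0.9. Beyond that budget, the load enters the bound on the parameter error only through the logarithm.

## V. Scope of the results

### A. Input distributions

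An exponential variable is a multiple of $G_1^2+G_2^2$. A uniform variable is an affine function of $\mathcal N(G)$, where $\mathcal N$ is the normal distribution function. Condition (i) is also preserved by sums of independent variables, with a larger $\kappa$.

More generally, (i) holds for any distribution on $[0,\infty)$ whose hazard rate $H$ is of class $C^1$, is bounded above and away from zero, and has $(1+x)|H'(x)|$ bounded. This includes the hyperexponential distributions. To see this, define $h$ by $\int_0^{h(g)}H=-\ln(1-\mathcal N(g))$, and let $m$ be the normal hazard rate. Then
$$h''=m'/H(h)-m^2H'(h)/H(h)^3 .$$
This is bounded, because $0<m'<1$, $m(g)\le1+g^+$, and $(g^+)^2/2\le h(g)\sup H$.

### B. Limitations

The argument uses convexity of the sample paths, so it does not cover general multi-server stations or networks with random routing. The choice $b_j=\theta_j$ is not log-convex. A cost given in terms of mean service times must therefore be convex after a change to rates or to logarithms, as it is in the example of [11].

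Proposition 4 is a worst-case bound for procedures that learn the input laws from samples. It does not restrict methods that exploit known distributions. We have not optimized the power of $\ell$ or the dependence on $J$ and $d$, and we report no numerical experiments.

## VI. Conclusion

Under Assumption 1, the whole search for an optimum costs about $1/\epsilon$ relaxation times of the optimal system, where a relaxation time means $(1-\rho^*)^{-2}$ customers. Evaluating a single design to the same relative accuracy can cost $1/\epsilon^2$ of them. Second derivatives never have to be estimated: curvature helps because it bounds the noise of the first derivative. It remains open whether the logarithms can be removed, and whether the same budget is attainable by updating after every customer, without restarts.

## Appendix I. A variance inequality for convex functions

Let $G_1,\dots,G_p$ be independent standard normal vectors, and let $x_i=h_i(G_i)$. Suppose that each $h_i$ is nonnegative and of class $C^2$, with $E[x_i]\le\kappa$ and $\|\nabla^2h_i\|\le\kappa$. In this appendix, $\nabla$ denotes differentiation with respect to $G=(G_1,\dots,G_p)$.

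We use three standard facts.

**G1** (concentration and the Poincaré inequality [4]). If $\varphi$ is $L$-Lipschitz, then $P[|\varphi-E\varphi|>a]\le2e^{-a^2/(2L^2)}$ and $\operatorname{Var}[\varphi]\le L^2$.

**G2** (the logarithmic Sobolev inequality, with the variational formula for entropy [4]). If $\varphi$ and $\nabla\varphi$ are square integrable and $\xi\ge0$, then
$$E[\varphi^2\xi]\le2E|\nabla\varphi|^2+E[\varphi^2]\ln E[e^\xi].$$

**G3** (the Ornstein–Uhlenbeck Poisson equation [15, Sections 1.4–1.5]). Let $\psi$ have finite moments of all orders and variance $\sigma^2$. The equation $G\cdot\nabla U-\operatorname{tr}\nabla^2U=\psi-E\psi$ has a solution whose weak derivatives up to order two have finite moments of all orders. The field $V=\nabla U$ satisfies
$$E|V|^2+E\|\nabla V\|_{HS}^2=\sigma^2,\qquad E[V\cdot\nabla\varphi]=E[(\psi-E\psi)\varphi] \tag{13}$$
for every $\varphi$ as in G2. Here $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

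We first record two consequences. Taylor's formula gives
$$0\le h_i\big(g-\nabla h_i(g)/\kappa\big)\le h_i(g)-|\nabla h_i(g)|^2/(2\kappa),$$
so that
$$|\nabla h_i|^2\le2\kappa h_i. \tag{14}$$
Let $S$ be a maximum of finitely many sums of distinct $x_i$'s. By (14), $|\nabla S|^2\le2\kappa S$ almost everywhere, so $\sqrt S$ is $\sqrt{\kappa/2}$-Lipschitz. Put $\mu=E\sqrt S$. By G1, $P[(\sqrt S-\mu)^2>\kappa y]\le2e^{-y}$ and $0\le ES-\mu^2\le\kappa/2$. Hence
$$P\Big[|S-ES|>2\sqrt{\kappa y\,ES}+\kappa(y+1)\Big]\le2e^{-y},\qquad y\ge0. \tag{15}$$

Now take $S=\Sigma:=x_1+\dots+x_p$. We have $\Sigma\le2\mu^2+2(\sqrt\Sigma-\mu)^2$ and $\mu^2\le\kappa p$. The tail bound gives $E\exp\big((\sqrt\Sigma-\mu)^2/(2\kappa)\big)\le3$. Therefore
$$\ln E\big[e^{\Sigma/(4\kappa)}\big]\le p/2+\ln3\le2p. \tag{16}$$

**Theorem 1.** *Let $\Phi:\mathbb R^p\to\mathbb R$ be convex and of class $C^2$, with bounded Hessian $\Phi''$ and partial derivatives $|\Phi_i|\le1$. Let $a_1,\dots,a_p$ be real numbers such that $\Phi_i\ge0$ whenever $a_i\ne0$. Put $u_i=a_ix_i$ and*
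$$\psi=\sum_iu_i\Phi_i(x),\qquad Q_1=E[u^\top\Phi''(x)u],\qquad Q_2=E\Big[\sum_ia_i^2x_i\Phi_i(x)\Big].$$
*Then $\operatorname{Var}[\psi]\le11\kappa\sqrt p\,(Q_1+Q_2)$.*

The identity (13) is the basic tool of the Malliavin–Stein method [14]. We apply it twice, with the Cauchy–Schwarz inequality for $\Phi''$ in between. The resulting constant does not involve the bound on $\Phi''$, which is what allows us to pass to a maximum over paths.

PROOF. Both $\psi$ and $\nabla\psi$ grow at most polynomially in $G$. Let $\sigma^2$ and $V=(V_1,\dots,V_p)$ be as in G3, where $V_i$ is the block corresponding to $G_i$. Put
$$z_i=V_i\cdot\nabla h_i(G_i),\qquad Q_0=E[z^\top\Phi''(x)z].$$

The $i$-th block of $\nabla\psi$ is $\big((\Phi''u)_i+a_i\Phi_i\big)\nabla h_i$. Taking $\varphi=\psi$ in (13), we get
$$\sigma^2=E[z^\top\Phi''u]+E\Big[\sum_ia_i\Phi_i\,V_i\cdot\nabla h_i\Big]\le\sqrt{Q_0Q_1}+\sigma\sqrt{2\kappa Q_2}. \tag{17}$$
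For the first term we used that $\Phi''$ is positive semidefinite. For the second we used $E|V|^2\le\sigma^2$, (14), and $a_i^2\Phi_i^2\le a_i^2\Phi_i$.

It remains to bound $Q_0$. Let $F(G)=\Phi(x)$. The chain rule gives
$$V^\top\nabla^2F\,V=z^\top\Phi''z+\sum_i\Phi_i\,V_i^\top\nabla^2h_i\,V_i\ \ge\ z^\top\Phi''z-\kappa|V|^2 .$$
Next take $\varphi=V\cdot\nabla F$ in (13). This is permitted because $\nabla F$ and $\nabla^2F$ grow at most polynomially. We obtain
$$E[V^\top\nabla^2F\,V]=E[(\psi-E\psi)\,V\cdot\nabla F]-E[V^\top(\nabla V)\nabla F]\le2\sigma\big(E[|V|^2|\nabla F|^2]\big)^{1/2}.$$

By (14), $|\nabla F|^2\le2\kappa\Sigma$. Apply G2 with $\varphi=|V|$ and $\xi=\Sigma/(4\kappa)$. Using (16) and (13),
$$E[|V|^2|\nabla F|^2]\le8\kappa^2\big(2E\|\nabla V\|_{HS}^2+2pE|V|^2\big)\le16\kappa^2p\,\sigma^2 .$$
It follows that $Q_0\le8\kappa\sqrt p\,\sigma^2+\kappa\sigma^2\le9\kappa\sqrt p\,\sigma^2$.

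Substituting into (17) gives $\sigma\le(9\kappa\sqrt p\,Q_1)^{1/2}+(2\kappa Q_2)^{1/2}$. By the Cauchy–Schwarz inequality, $\sigma^2\le(9\kappa\sqrt p+2\kappa)(Q_1+Q_2)$. ∎

## Appendix II. Proofs for the network

PROOF of Proposition 1. Since $X_{0,1}\ge0$ and $E[S_{1,m}]\ge m\rho$, conditioning on the arrivals gives
$$w\ge E(m\rho-\nu_1-\dots-\nu_m)^+\qquad\text{for every }m .$$
If $\rho\ge1$, the right side tends to infinity by the central limit theorem. If $\rho<1$, take $m=\lceil\delta^{-2}\rceil$, so that $m\delta\le2\sqrt m$. By the same theorem, the right side is at least $c\sqrt m\ge c/\delta$ once $m$ exceeds a constant. Decreasing $c$ to cover the remaining values of $m$ gives the lower bound in (3).

For the upper bounds, let $U^j_{m,n}$ be the largest weight of a path from $(m,j)$ to $(n,j)$. Such paths over consecutive blocks of customers can be joined by the arc $(j,j,1)$. Hence
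$$E[U^j_{m,n}]\le(n-m+1)\rho .$$

Consider any path whose customers lie in $[1,m]$. Cut it after its last visit to its initial station, and repeat with the remainder. This produces at most $J$ pieces, each beginning and ending at one station. The customer ranges of consecutive pieces overlap in at most one customer. Therefore
$$S_{1,m}\le(m+J)\rho+J\max_{j,\ 1\le i\le i'\le m}\big(U^j_{i,i'}-EU^j_{i,i'}\big)^+ .$$

Apply (15) to each of these at most $Jm^2$ variables, and to the sum of $m-1$ interarrival times. By stationarity, with probability at least $1-Km^2e^{-y}$,
$$X_{0,m}\le-m\delta+K\big(\sqrt{my}+y+1\big)\le-m\delta/2+K(y+1)/\delta .$$
Consequently,
$$P[X_{0,m}\ge z]\le Km^2\exp(-c\delta z-c\delta^2m),\qquad z\ge0. \tag{18}$$

Summing over $m$ gives $P[\sup_mX_{0,m}>z]\le\min(1,K\delta^{-6}e^{-c\delta z})$. Integrating over $z$ gives the upper bound in (3). Finally,
$$0\le w-E[W_\tau]\le\sum_{m>\tau}E[X_{0,m}^+].$$
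Summing (18) at $z=0$, and its integral over $z$, for $m>\tau$ gives (4). ∎

PROOF of Proposition 2. By (2), $W_n$ is a maximum of finitely many linear forms $\Lambda_1,\dots,\Lambda_M$ in $p\le(J+1)n$ independent service and interarrival times $x_i$. The service times have coefficients in $\{0,1\}$, and the interarrival times have coefficients in $\{-1,0\}$. For $\beta>0$, put
$$\Phi^\beta=\beta^{-1}\ln\sum_{k=1}^Me^{\beta\Lambda_k}.$$
This function is within $(\ln M)/\beta$ of the maximum. It is smooth and convex, with bounded Hessian. Its partial derivatives lie in $[-1,1]$, and those with respect to service times are nonnegative.

Let $x(\lambda)$ denote the inputs at $\theta+\lambda v$, and let $f_\beta(\lambda)=E[\Phi^\beta(x(\lambda))]$. For a service time at station $j$, put $a_i=\frac{d}{d\lambda}\ln b_j(\theta+\lambda v)$. For an interarrival time, put $a_i=0$. Then $x_i'=a_ix_i$. For service times, log-convexity gives $x_i''\ge a_i^2x_i$, while $x_i''=0$ for interarrival times.

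Thus, in the notation of Theorem 1, $\frac d{d\lambda}\Phi^\beta(x(\lambda))=\psi$ and $f_\beta''\ge Q_1+Q_2$. So $\operatorname{Var}[\psi]\le L_nf_\beta''$ at each point of the segment. Integrating, and using the Cauchy–Schwarz inequality,
$$\operatorname{Var}\big[\Phi^\beta(x(\lambda))-\Phi^\beta(x(0))\big]\le L_n\,\lambda\,\big(f_\beta'(\lambda)-f_\beta'(0)\big).$$
Let $\beta\to\infty$. The convex functions $f_\beta$ converge uniformly to $f$, so $\limsup f_\beta'(\lambda)\le f'_+(\lambda)$ and $\liminf f_\beta'(0)\ge f'_-(0)$. This proves (6).

Near $0$, the difference quotients of $W_n(\theta+\lambda v)$ are dominated by a constant times $\sum_{m\le n,j}Z_{m,j}$. They therefore converge in $L^2$ to the one-sided derivatives, whose means are $f'_\pm(0)$. If $f'(0)$ exists, these two ordered derivatives have equal means, so both equal $v\cdot g_n(\theta)$ almost surely. Dividing (6) by $\lambda^2$ and letting $\lambda\downarrow0$ gives (7). ∎

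We now prepare the proof of Proposition 3. Let $K_0$ be a sufficiently large constant. If the constant in (9) is at least $K_0$, then (9) is trivial unless
$$(\delta^*)^3\,T\,r\ge K_0\ell^{11}. \tag{19}$$
In Propositions 5 and 6 we assume Assumption 1, (19), and $0<r\le1/\delta^*$. Then $T\ge K_0\ell^{11}(\delta^*)^{-2}$, and so $\ln(2/\delta^*)\le\ell$. Put
$$\Delta=r/(2N+2).$$
Since $N,B\le K\ell$, we have
$$t\ge cT/\ell^2,\qquad \Delta\ge cr/\ell,\qquad 1/T\le\Delta\le1/\delta^*. \tag{20}$$

**Proposition 5.** *There is an integer $\tau\le\min(t,K\ell^3(\delta^*)^{-2})$ with the following property. If $z,z'\in\Theta$, $\alpha(z)\le\alpha^*+2/\delta^*$ and $|z'-z|\le\eta$, then the left side of (4) at $z'$ is at most $T^{-2}$, and $\alpha(z')\le\alpha(z)+\Delta$.*

PROOF. Since $w(z)<\infty$, we have $\delta(z)>0$. By convexity of $\rho$, the midpoint $\bar z=(z+\theta^*)/2$ has slack at least $\delta^*/2$. Using the convexity of $C$, then $\alpha^*\le\alpha(\bar z)$, and then (3),
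$$w(z)+w^*\le2\alpha^*+2/\delta^*-2C(\bar z)\le2w(\bar z)+2/\delta^*\le K\ell/\delta^* .$$
The lower bound in (3) now gives $\delta(z)\ge2\delta_0$, where $\delta_0=c\delta^*/\ell$.

For $K_0$ large, $\delta_0\ge1/T\ge J\kappa\Gamma\eta$. Hence $\delta(z')\ge\delta_0$. Take $\tau=\lceil K\ell\delta_0^{-2}\rceil$, with $K$ large enough that the right side of (4) is at most $T^{-2}$ for all $\delta\ge\delta_0$. By (19) and (20), $\tau\le t$ when $K_0$ is large. Finally,
$$\alpha(z')-\alpha(z)\le T^{-2}+\Gamma(1+J\kappa\tau)\eta\le1/T\le\Delta.\ ∎$$

The next proposition says that a subrun rarely points away from a fixed good point. This remains true when the subrun is made at an unstable parameter.

**Proposition 6.** *Let $z,\theta\in\Theta$ satisfy $\alpha(z)\le\alpha^*+1/\delta^*$ and $\alpha(\theta)\ge\alpha(z)+\Delta$. Then*
$$P[Y(\theta)\cdot(\theta-z)\le0]\le q:=\frac{K\ell^6}{(\delta^*)^3\,t\,\Delta}.$$

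PROOF. Put $v=(\theta-z)/|\theta-z|$ and $z_\lambda=z+\lambda v$. By continuity, there is a $\lambda_1\in(0,|\theta-z|]$ with $\alpha(z_{\lambda_1})=\alpha(z)+\Delta$. By convexity, $\alpha(z_\lambda)\le\alpha^*+2/\delta^*$ on $[0,\lambda_1]$, so Proposition 5 applies at each of these points. Define
$$f(\lambda)=E[W_\tau(z_\lambda)],\qquad \phi(\lambda)=C(z_\lambda)+f(\lambda)-C(z)-f(0).$$
The function $\phi$ is convex, $\phi(0)=0$, and $\phi(\lambda_1)\ge\Delta-T^{-2}\ge\Delta/2$.

We first find a point where the curvature is small compared with the squared slope. Choose $\lambda_0\in(0,\lambda_1)$ with $\phi(\lambda_0)=\Delta/4$. Almost everywhere on $(\lambda_0,\lambda_1)$,
$$\frac1{4RT}\le\frac\Delta{4R}\le\phi'\le\Gamma(1+J\kappa\tau).$$
Since $\ln\phi'$ is nondecreasing,
$$\int_{\lambda_0}^{\lambda_1}\frac{\phi''}{\phi'}\,d\lambda\le K\ell,\qquad\text{whereas}\qquad\int_{\lambda_0}^{\lambda_1}\phi'\,d\lambda\ge\frac\Delta4 .$$
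Hence there is a $\lambda\in(\lambda_0,\lambda_1)$, at which $f$ and $\phi$ are twice differentiable, such that
$$f''(\lambda)\le\phi''(\lambda)\le\frac{K\ell}\Delta\,\phi'(\lambda)^2. \tag{21}$$
Fix this $\lambda$. It is deterministic, and $\phi'(\lambda)>0$.

Using the inputs of the subrun at $\theta$, form the random convex function
$$\hat\alpha=C+\frac1t\sum_{n=t+1}^{2t}W_n .$$
The vector $Y(\theta)$ is a subgradient of $\hat\alpha$ at $\theta$. By convexity, $Y(\theta)\cdot v$ is at least the slope of $\hat\alpha$ at $z_\lambda$ in direction $v$. It is therefore enough to show that this slope is positive with probability at least $1-q$.

For $t<n\le2t$, let $W_n^\tau=\max_{m\le\tau}X_{n,m}$, and let $\psi_n$ be its derivative at $z_\lambda$ in direction $v$. By Proposition 5, outside an event of probability at most $tT^{-2}\le1/T$, we have $X_{n,m}(z_\lambda)<0$ for all these $n$ and all $m>\tau$. In that case $W_n=W_n^\tau$ in a neighborhood of $z_\lambda$, and the slope equals
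$$\Psi=v\cdot\nabla C(z_\lambda)+\frac1t\sum_{n=t+1}^{2t}\psi_n .$$

Each random function $W_n^\tau$ has the law of $W_\tau$, and two of them are independent if their indices differ by at least $\tau$. Proposition 2 therefore gives
$$E[\Psi]=\phi'(\lambda),\qquad\operatorname{Var}[\Psi]\le\frac{2\tau}t\,L_\tau f''(\lambda).$$
By Chebyshev's inequality and (21),
$$P[\Psi\le0]\le\frac{K\ell\,\tau^{3/2}}{t\Delta}\le\frac{K\ell^6}{(\delta^*)^3\,t\,\Delta}.$$
The additional probability $1/T$ is absorbed into this bound, because $\Delta\le1/\delta^*$ and $t\le T$. ∎

PROOF of Proposition 3. We may assume (19). Each subrun has fresh inputs, so Proposition 6 can be applied conditionally on the past.

*Some center is nearly optimal.* Let $\Theta^*=\theta^*+(\eta/R)(\Theta-\theta^*)\subset\Theta$. By Proposition 5, $\alpha\le\alpha^*+\Delta$ on $\Theta^*$. By (8), $\operatorname{vol}(\mathcal E_{N+1})\le\operatorname{vol}(\Theta^*)/2$.

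Let $\mathcal B$ be the event that no center $\theta_n\in\Theta$, $n\le N$, has $\alpha(\theta_n)\le\alpha^*+2\Delta$. Draw $z$ uniformly from $\Theta^*$, independently of the algorithm. A cut at a center outside $\Theta$ never removes $z$. So, on $\mathcal B$, the event $z\notin\mathcal E_{N+1}$ requires an $n$ such that
$$\theta_n\in\Theta,\qquad\alpha(\theta_n)\ge\alpha(z)+\Delta,\qquad Y_n\cdot(\theta_n-z)\le0 .$$
By Proposition 6,
$$\tfrac12P[\mathcal B]\le P[\mathcal B,\ z\notin\mathcal E_{N+1}]\le Nq .$$

*A line search loses at most $2\Delta$.* Consider a line search in which one endpoint has excess cost at most $r-2\Delta$. Given the past, let $z$ minimize $\alpha$ on the initial segment. Let $I$ be the part of that segment on which $\alpha\le\alpha(z)+\Delta$; it is an interval containing $z$.

With conditional probability at least $1-Bq$, every midpoint $z'\notin I$ that is tested satisfies $Y(z')\cdot(z'-z)>0$. On this event, the retained segment always meets $I$. Indeed, a midpoint in $I$ belongs to both halves. If the midpoint is outside $I$, then all of $I$ lies on the same side as $z$, and that side is kept.

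The output is therefore within distance $\eta$ of $I$. By Proposition 5, its cost is at most $\alpha(z)+2\Delta$.

*Conclusion.* From the first center with excess cost at most $2\Delta$ onward, there are at most $N$ line searches. As long as they succeed, each starts with an endpoint whose excess cost is at most $2N\Delta=r-2\Delta$. The final excess cost is then at most $(2N+2)\Delta=r$. By (20), the total probability of failure is at most
$$(2N+NB)\,q\le K\ell^2\cdot\frac{\ell^6}{(\delta^*)^3}\cdot\frac{\ell^2}T\cdot\frac\ell r=\frac{K\ell^{11}}{(\delta^*)^3\,T\,r}.$$
This proves (9).

If $\rho^*\ge1/2$, then $w^*\ge E[S_{1,1}]\ge\rho^*\ge1/2$. Together with (3), this gives $w^*\ge c/\delta^*$ for some $c\le1$. Taking $r=c\epsilon/\delta^*$ in (9) proves (10). ∎
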